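# Size and Strength of Relaxations for the Pooling Problem with Binary Variables and a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the pooling problem, raw materials are mixed in pools and mixed again into products that must meet quality specifications. We study the version with prices on arcs and fixed costs for connecting inputs to pools, and ask how strong a relaxation of a given size can be. Relaxations may depend on the constraints but not on the objective. The gap of a relaxation is the factor by which its flows must be scaled down, with the binary variables unchanged, to reach the convex hull of the feasible set. Fix the number $k$ of attributes, and consider instances with $\ell$ pools and encoding length $N$. For each fixed $g$ with $k<g\le\ell$, we give a linear relaxation with real coefficients, size $N^{O(g)}$ and gap $O((\ell/g)^k)$, whatever the numbers of inputs and outputs. Conversely, there are instances with $N$ arbitrarily large on which every linear or semidefinite relaxation of size $N^g$ has gap $\Omega((\ell/g)^k)$, even if integrality of the binary variables is enforced. Neither bound uses a complexity assumption.

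## 1 Introduction

A pooling network carries raw materials from inputs to intermediate tanks, called pools, and from there to outputs. Everything leaving a pool has the same composition, and each output limits the level of certain attributes. The first requirement makes the problem nonconvex. It is strongly NP-hard with a single pool [1], and also with a single attribute [16].

Global solvers for the problem depend on relaxations, usually that of the PQ-formulation [21]. D'Ambrosio, Linderoth and Luedtke [9] considered the variant in which binary variables decide which inputs are connected to which pools. They isolated a mixed-integer linear set describing one output and one attribute, derived valid inequalities for it, and proposed mixed-integer linear relaxations as a general source of cuts in global optimization. Papageorgiou *et al.* [20] found facets of a related single-product set. Later work convexified a nonconvex set with one output, one attribute and one pool [19], and sets of rank-one matrices associated with a pool [11].

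Our subject is how far this approach can go. The known worst-case guarantee, for the problem without fixed costs, is due to Dey and Gupte [10]. They proved that the PQ bound exceeds the optimal profit by at most a factor equal to the number of outputs, and that piecewise-linear refinements do not improve this factor. Section 2.2 shows that inequalities for single outputs do not improve its order either, even with one pool and one attribute.

For a fixed number $k$ of attributes, we determine the best worst-case gap as a function of the number $\ell$ of pools and the size of the relaxation (Theorem 2.1). Size $N^{\Theta(g)}$ corresponds to gap $\Theta((\ell/g)^k)$, where $N$ is the encoding length and is large compared with $\ell$ and $g$. Thus, at polynomial size, each attribute costs exactly one factor of $\ell$. The upper bound comes from convexifying a few pools at a time together with all their outputs. It allows fixed costs and capacities on all nodes and arcs. The lower bound applies to every linear or semidefinite extended formulation that is independent of the objective. It survives the addition of all cuts implied by integrality of the binary variables. To our knowledge, neither bound was known even for $k=1$.

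Several ingredients come from earlier work. Enumerating regions of the space of pool compositions gives polynomial algorithms for a single pool with few attributes or few inputs [1, 7]. Our treatment of fixed costs combines disjunctions on large items, as in Bienstock and McClosky [6], with maximum-volume bases [2]. Capacities are restored by rounding with alterations [4]. The lower bound uses a theorem of Lee, Raghavendra and Steurer [18] and adapts the parity argument of Grigoriev [15] and Schoenebeck [22]. The main new steps are a discretization of several pools' qualities that needs no feasibility tolerance, and a network that represents arbitrary constraints on $k+1$ variables using only $k$ attributes and one pool per variable.

These are worst-case results with large constants, and we make no computational claims. The lower bound uses prices on pool-to-output arcs, which the model of [19] allows but that of [9] does not. It also uses numbers that are exponentially large, though of polynomial length.

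Section 2 states the problem and the main theorem. Section 3 constructs the relaxation, and Section 4 proves the lower bound.

## 2 The Pooling Problem

### 2.1 Mathematical formulation

#### 2.1.1 Notation

The sets of inputs, pools, outputs and attributes are $I$, $L$, $J$ and $K$. We write
$$\ell=|L|,\qquad k=|K|\ge1,\qquad \kappa=k+1.$$
The arcs form a subset of $(I\times L)\cup(L\times J)$. As in [9], an arc from an input directly to an output is modeled as a pool with one input, and it counts toward $\ell$. By adding unused pools we may assume $\ell\ge\kappa$.

Input $i$ has attribute levels $C_i\in\mathbb Q^K$, and output $j$ has upper limits $P_j\in\mathbb Q^K$. Inputs, pools and outputs have positive rational capacities $A_i$, $S_l$ and $D_j$. Arcs have positive rational capacities $U_{il}$ and $Y_{lj}$, and we may assume $U_{il}\le A_i$. The encoding length of these data is $N$.

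The variables are the following:

- $x_{il}$ and $y_{lj}$: the flows into and out of pool $l$. We write $z=(x,y)$.
- $t_l\in\mathbb R^K$: the quality of pool $l$.
- $v_{il}$: a binary variable equal to 1 if arc $(i,l)$ is open.

#### 2.1.2 The feasible set and its relaxations

A vector $z\ge0$ is a *flow of quality $t$* if
$$\sum_{i}x_{il}\,(1,C_i)=\sum_j y_{lj}\,(1,t_l)\quad\forall l\in L;\qquad \sum_l y_{lj}(t_l-P_j)\le0\quad\forall j\in J. \tag{1}$$
For fixed $t$ these flows form a convex cone. We say $z$ is *within capacity* if it respects all node and arc capacities. The feasible set $T$ consists of the pairs $(z,v)$ such that $z$ is a flow of some quality, $z$ is within capacity, $v$ is binary, and $x_{il}\le U_{il}v_{il}$.

The problem is to maximize $p^\top z-f^\top v$ over $T$. The objective of [9] is the case $p_{il}=-c_i$, $p_{lj}=d_j$.

A *relaxation* is a set $Q\supseteq T$. It is *linear of size $\sigma$* if it is a projection of a polyhedron with $\sigma$ inequalities. It is *semidefinite of size $\sigma$* if it is an affine image of an affine section of the cone of $\sigma\times\sigma$ positive semidefinite matrices. Real coefficients are allowed. Linear and second-order cone formulations are semidefinite of comparable size.

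The *gap* of $Q$ is the least $\rho\ge1$ such that
$$\sup_{(z,v)\in Q}\Big(\frac1\rho\,p^\top z-f^\top v\Big)\ \le\ \max_{(z,v)\in T}\big(p^\top z-f^\top v\big)\qquad\text{for all }p,f. \tag{2}$$
Equivalently, $(z/\rho,v)\in\operatorname{conv}(T)$ for all $(z,v)\in Q$. This follows the measures of strength used in [13, 8]. When $f=0$, (2) is the usual guarantee on the ratio of the bound to the optimum. Fixed costs are charged in full, so (2) does not assert a ratio between net profits.

**Theorem 2.1.** *For every $k\ge1$ there are constants $c_1,c_2,c_3>0$ with the following properties.*

*(a) Let $k<g\le\ell$. Every instance with $k$ attributes and $\ell$ pools has a linear relaxation of size at most $c(k,g)\,N^{c_1g}$ and gap at most $c_2(\ell/g)^k$.*

*(b) Let $g\ge1$ and $\ell>k$. There are instances with $k$ attributes, $\ell$ pools and arbitrarily large $N$ on which every semidefinite relaxation $Q$ of size at most $N^g$ has gap at least $c_3(\ell/g)^k$. The same bound holds for $\{(z,v)\in Q\mid v\text{ binary}\}$.*

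### 2.2 Example

Take one pool, one attribute, and two inputs with levels $0$ and $1$ and unit costs $1$ and $0$. Output $j=1,\dots,m$ has $P_j=j/m$, $D_j=1$ and unit revenue $1-P_j+1/m$. All other capacities equal $m$, and $f=0$.

At quality $t$, output $j$ can be served only if $t\le P_j$, and it then earns $t-P_j+1/m$ per unit. So at most one output is profitable, and the optimum is $1/m$.

The PQ-formulation uses input proportions $q$ and path flows $w_j=y_jq$. Consider the point
$$q=(\tfrac12,\tfrac12),\qquad v=(1,1),\qquad y_j=\tfrac12,\qquad w_j=\tfrac12(1-P_j,P_j).$$
It satisfies the linear constraints of that formulation and has profit $1/2$. For each $j$, the vector $(q,v,y_j,w_j)$ is the midpoint of two feasible choices: $q=(1-P_j,P_j)$ with $y_j=1$, and $q=(P_j,1-P_j)$ with $y_j=0$.

Hence the point satisfies every convex inequality that involves the flows to only one output, including those of [9, 19]. Together these inequalities leave a gap of at least $m/2$. Theorem 2.1(a) gives a gap bounded independently of $m$.

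## 3 Valid inequalities

In this section we prove Theorem 2.1(a). A *group* is a set $G$ of $g$ pools. We first relax the problem restricted to a group, and then link the groups. The exponent $k$ comes from the following decomposition.

**Proposition 3.1.** *A flow of quality $t$ is a sum of flows of quality $t$, called blends, each using one output and at most $\kappa$ pools. The $y$-parts of the blends depend only on $y$ and $t$. Each blend is a sum of flows of quality $t$, called atoms, each using at most $\kappa$ inputs per pool.*

*Proof.* The vector $(y_{lj})_l$ lies in a cone defined by nonnegativity and $k$ inequalities. The extreme rays of this cone have at most $\kappa$ nonzero entries. Decompose the vector along them, and give each term the proportional share of the inflow of each of its pools. This gives the blends.

The input proportions of a used pool $l$ lie in $\{q\ge0\mid\sum_iq_i(1,C_i)=(1,t_l)\}$, whose vertices have at most $\kappa$ nonzero entries. So a blend is a convex combination of flows that use a vertex at each pool. The weighted terms of this combination are the atoms. □

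### 3.1 Discretizing the qualities

Rounding $t$ to a grid can destroy feasibility or profit, since both may require exact relations among different pools. We use a discretization that respects such relations.

Let $\mathcal M$ be a family of matrices $M(t)$ with at most $d$ rows. Their entries are rational affine functions of $t$, which ranges over a rational box $B\subseteq\mathbb R^h$. We say that $\bar t$ *$\epsilon$-serves* $t$ if, whenever $M\in\mathcal M$, $\lambda\ge0$ and $M(t)\lambda=0$, there is $\bar\lambda$ with
$$M(\bar t)\bar\lambda=0,\qquad 0\le\bar\lambda\le\lambda,\qquad \|\lambda-\bar\lambda\|_1\le\epsilon\|\lambda\|_1 .$$
It suffices to check this for extreme rays $\lambda$, which have at most $d+1$ nonzero entries. If $t'$ $\epsilon$-serves $t$ and $\bar t$ $\epsilon'$-serves $t'$, then $\bar t$ $(\epsilon+\epsilon')$-serves $t$.

We use two facts about $r$ polynomials of bounded degree in a bounded number of variables [5, Chapters 7 and 14]:

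- In $h$ variables, they realize $O(r^h)$ sign patterns.
- If they have integer coefficients of length $\tau$, then a first-order formula built from them is equivalent to a quantifier-free formula whose polynomials have bounded degree and coefficients of length $O(\tau+\log r)$.

**Proposition 3.2.** *If $\mathcal M$ and $B$ have encoding length at most $n$, there is a set $\Theta\subseteq B$ with $|\Theta|\le c(d,h)\,n^{c(d)h}$ such that every $t\in B$ is $(1/n)$-served by a point of $\Theta$.*

*Proof.* Constants in $O(\cdot)$ depend on $d$ and $h$. Put $\epsilon=1/(2n)$. The matrices have at most $n^{c(d)}$ minors, each a polynomial in $t$ of degree at most $d$. Call a point *$\eta$-separated* if each minor either vanishes there or has absolute value at least $\eta$. Let $\Phi(\eta)$ be the statement that every $t\in B$ is $\epsilon$-served by an $\eta$-separated point of $B$.

*Step 1: $\Phi(\eta)$ holds for some $\eta>0$.* Fix $\bar t\in B$, and let $M(t)\lambda=0$ with $\lambda\ge0$. The system $M(\bar t)\bar\lambda=0$, $0\le\bar\lambda\le\lambda$ is feasible, and its coefficient matrix does not depend on $t$ or $\lambda$. The point $\lambda$ violates it only by $(M(\bar t)-M(t))\lambda$. By Hoffman's error bound [17], it has a solution with
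$$\|\lambda-\bar\lambda\|_1\le c(\bar t)\,\|t-\bar t\|\,\|\lambda\|_1.$$
So $\bar t$ $\epsilon$-serves a neighborhood of itself. Finitely many of these neighborhoods cover $B$, and their centers are $\eta$-separated for some $\eta>0$.

*Step 2: $\Phi(\eta)$ holds for some $\eta\ge2^{-O(n)}$.* For one matrix and one set of at most $d+1$ columns, the serving condition has a bounded number of variables. Eliminate $\lambda$ and $\bar\lambda$ from each such condition separately. Then $\Phi$ is a formula in $\eta,t,\bar t$ alone, and we eliminate $t$ and $\bar t$.

The result describes $\{\eta>0\mid\Phi(\eta)\}$ by univariate polynomials of bounded degree with coefficients of length $O(n)$. By Step 1 this set is an interval with left endpoint $0$. Its right endpoint, if finite, is a positive root of one of these polynomials, and hence is at least $2^{-O(n)}$.

*Step 3: choosing representatives.* Fix such an $\eta$ and put $\delta=\epsilon/2$. The minors are bounded by $2^{O(n)}$ on $B$. Classify the $\eta$-separated points by comparing every minor with $0$ and with the numbers $\pm\eta(1+\delta)^i$, for $0\le i\le O(n^2)$. By the bound on sign patterns, the number of classes is as claimed. Let $\Theta$ contain one point of each class.

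Let $t'$ and $\bar t$ be in the same class. The same minors vanish at both points, and the others have equal signs and agree within a factor $1+\delta$. The support of an extreme ray $\lambda$ at $t'$ is a minimal dependent set of columns. So, up to scaling, its entries are the signed minors given by Cramer's rule. The same formula at $\bar t$ gives $\lambda'\ge0$ with $M(\bar t)\lambda'=0$. Then $\bar\lambda=\lambda'/(1+\delta)$ satisfies $(1-2\delta)\lambda\le\bar\lambda\le\lambda$. Thus $\bar t$ $\epsilon$-serves $t'$, and $\Phi(\eta)$ completes the proof. □

**Proposition 3.3.** *For each group $G$ there is a set $\Theta_G$ of at most $c(k,g)N^{c(k)g}$ quality vectors with the following property. If $z$ is a flow through $G$ within capacity, then $z/2$ is a convex combination of flows that are within capacity, have qualities in $\Theta_G$, and use only arcs used by $z$.*

*Proof.* Let $u_{ilj}$ be the smallest node or arc capacity on the path $(i,l,j)$. For path flows $w\ge0$, put $\|w\|=\sum w_{ilj}/u_{ilj}$. If $\|w\|\le1$, then $w$ is within capacity. If $w$ is within capacity, then $\|w\|$ is at most the number of paths.

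For $j\in J$ and $E\subseteq G$ with $|E|=\kappa$, consider the cone of path flows into $j$ through $E$ that satisfy
$$\sum_{i,l}(C_i-P_j)w_{ilj}\le0 .$$
Call the norm-one generators of its extreme rays *elementary*. Each uses at most $\kappa$ paths, so there are at most $N^{c(k)}$ elementary flows in all. Each serves one output, and so is a flow of some quality.

Let $M_{jE}(t)$ have one column for each elementary flow $w$ of this cone, namely $\big(\sum_i(C_i-t_l)w_{ilj}\big)_{l\in E}$. A nonnegative combination of these flows with coefficients $\lambda$ has quality $t$ exactly when $M_{jE}(t)\lambda=0$.

Apply Proposition 3.2 with $d=\kappa k$ and $h=gk$. Take a box that contains all attainable qualities, and take $n\le N^{c(k)}$ to be at least the number of paths. Let $\Theta_G$ consist of the resulting set together with one quality for each elementary flow.

Now let $z$ have quality $t$, and let $\bar t\in\Theta_G$ $(1/n)$-serve $t$. Write each blend of $z$ as a nonnegative combination of elementary flows. All the coefficients together add up to at most $n$. Replacing each coefficient vector $\lambda$ by $\bar\lambda$ gives a flow $\bar z\le z$ of quality $\bar t$. The remainder $z-\bar z$ is a nonnegative combination of elementary flows with total weight at most $1$. Therefore $z/2$ is a convex combination of $\bar z$, these elementary flows, and $0$. □

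### 3.2 Fixed costs

Write $\hat C_i=(1,C_i)$, and call $\sum_ix_{il}\hat C_i$ the *content* of pool $l$. Changing $x$ without changing the contents preserves (1). On the arcs entering a group $G$, define
$$X_G=\Big\{(x,v)\ \Big|\ v\text{ binary},\quad 0\le x_{il}\le U_{il}v_{il},\quad \sum_{l\in G}x_{il}\le A_i\Big\}.$$

**Proposition 3.4.** *There is a family $\mathcal P_G$ of at most $c(k,g)N^{c(k)g}$ polytopes, each with $O(N)$ inequalities, with the following properties.*

*(a) Each $(x,v)\in X_G$ is a convex combination of points $(x',v)\in X_G$ that have the same contents and lie in members of $\mathcal P_G$.*

*(b) If $(x,v)$ lies in a member of $\mathcal P_G$, then for each $l\in G$ there is a random pair $(x'_l,v'_l)$ with mean $(x_l,v_l)$ such that $v'_l$ is binary, $0\le x'_{il}\le2U_{il}v'_{il}$, and the content of $l$ is unchanged.*

*Proof.* Let $\Lambda$ be the set of positive coordinates of vertices of the polytopes
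$$F_i=\Big\{(x_{il})_{l\in G}\ \Big|\ 0\le x_{il}\le U_{il},\ \sum_lx_{il}\le A_i\Big\},\qquad i\in I .$$
Then $|\Lambda|\le c(g)N$. A member of $\mathcal P_G$ is specified by the following choices:

- a set $I_0$ of at most $g\kappa$ inputs, and binary values of $v$ on their arcs;
- for each $l\in G$, disjoint and possibly empty sets $B_{l1},\dots,B_{l\kappa}$ of inputs of $l$ outside $I_0$, such that the vectors $\hat C_i$ in each set are linearly independent;
- for each *selected* arc $(i,l)$, meaning $i\in\bigcup_rB_{lr}$, a value $\beta_{il}\in\Lambda$ with $\beta_{il}\le U_{il}$.

The number of choices is within the stated bound. Define
$$Z_{lr}=\Big\{\sum_{i\in B_{lr}}\theta_i\beta_{il}\hat C_i\ \Big|\ -1\le\theta_i\le1\Big\}.$$
Call $(i,l)$ *free* if it is not selected and $i\notin I_0$. For a free arc, let $\bar U_{il}$ be the largest $u\in[0,U_{il}]$ such that $u\hat C_i\in Z_{lr}$ for all $r$. The polytope is defined by:

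- the chosen values of $v$, and $0\le x_{il}\le U_{il}v_{il}$, for $i\in I_0$;
- $x_{il}=\beta_{il}$ and $v_{il}=1$ on selected arcs;
- $0\le x_{il}\le\bar U_{il}v_{il}$ and $0\le v_{il}\le1$ on free arcs.

(a) With $v$ and the contents fixed, $x$ ranges over a product of faces of the $F_i$, cut by $g\kappa$ equations. It suffices to treat a vertex $x$ of this polytope. At a vertex, at most $g\kappa$ inputs $i$ fail to be at a vertex of $F_i$. Let these form $I_0$.

For each $l$, consider the nonzero vectors $x_{il}\hat C_i$ with $i\notin I_0$. Choose $B_{l1}$ to index a basis of their span with maximum volume, remove it, and repeat for $B_{l2},\dots,B_{l\kappa}$. Put $\beta_{il}=x_{il}$. By Cramer's rule, each remaining vector has coordinates in $[-1,1]$ in each of these bases. Hence $x_{il}\le\bar U_{il}$ on free arcs, and $(x,v)$ lies in the corresponding polytope.

(b) Replace the flows on the free arcs of $l$ by a random vertex, with the same mean, of the polytope given by $0\le x_{il}\le\bar U_{il}$ and their total content. At most $\kappa$ of these flows lie strictly between their bounds. Round each of those to $0$ or $\bar U_{il}$, preserving its mean.

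The $r$th rounding changes the content by a vector of $Z_{lr}$ with mean zero. Cancel this change on the arcs from $B_{lr}$. Their flows stay in $[0,2\beta_{il}]$, and they keep their means because the correction is linear in the change.

A free arc now carries flow with probability at most $v_{il}$. Open it whenever it carries flow, and otherwise open it with the probability needed to give $v'_{il}$ the mean $v_{il}$. Arcs from $I_0$ are unchanged. □

### 3.3 The group relaxation

For $t\in\Theta_G$ and $\Pi\in\mathcal P_G$, consider the polytope of pairs $(z,v_G)$ such that $z$ is a flow of quality $t$ through $G$, $z$ is within capacity, and $(x,v_G)\in\Pi$. Here $v_G$ denotes the variables of the arcs entering $G$. Let $Q_G$ be the convex hull of the union of these polytopes.

For each $E\subseteq L$ with $|E|=\kappa$, introduce a vector $z^E\ge0$ on the arcs incident to $E$. The *group relaxation* $Q^g$ is the projection onto $(z,v)$ of
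$$z=\sum_Ez^E,\qquad z\text{ within capacity},\qquad \Big(\frac12\sum_{E\subseteq G}z^E,\ v_G\Big)\in Q_G\quad\text{for all groups }G. \tag{3}$$
There are at most $N^g$ groups. By Balas' formulation of a union of polytopes [3], $Q^g$ has the size required in Theorem 2.1(a).

**Proposition 3.5.** *The constraints (3) are valid for $T$.*

*Proof.* Let $(z,v)\in T$. Assign each blend of $z$ to a set $E$ containing its pools, and let $z^E$ be the sum of the blends assigned to $E$. Then $\sum_{E\subseteq G}z^E$ is a flow through $G$ bounded by $z$. Apply Propositions 3.3 and 3.4(a). □

**Proposition 3.6.** *The gap of $Q^g$ is at most $16\kappa^3e^\kappa(\ell/g)^k$.*

*Proof.* Fix $p$, $f$ and a solution of (3). We construct a random point of $T$ in four steps.

1. Choose $\lfloor\ell/g\rfloor$ disjoint groups uniformly at random.
2. Independently for each chosen $G$, draw one of the polytopes defining $Q_G$ and a point in it, so that the point has the mean displayed in (3).
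3. Apply Proposition 3.4(b) independently at each pool of these groups. At the other pools, send no flow and draw binary variables with means $v_{il}$. Call the result $(z',v')$.
4. Decompose each group's part of $z'$ into atoms. Define the *load* of a node as its flow in $z'$ divided by its capacity. For an atom $a$, let $\phi(a)$ be $2$ plus the sum of the loads of its inputs and its output. Put
$$z''=\sum_{a:\ p^\top a>0}\frac{a}{\phi(a)} .$$

The groups are disjoint, so all atoms are flows of one common quality vector, and hence so is $z''$. It uses only open arcs. Since $\phi\ge2$, it respects arc and pool capacities. Every atom through an input or output is divided by at least the load of that node, so these capacities hold as well. Thus $(z'',v')\in T$.

A given set $E$ lies inside a chosen group with probability
$$\theta=\Big\lfloor\frac{\ell}{g}\Big\rfloor\binom g\kappa\Big/\binom\ell\kappa\ \ge\ \frac1{2e^{\kappa}}\Big(\frac g\ell\Big)^k .$$
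Therefore $\mathbb E z'=\theta z/2$ and $\mathbb Ev'=v$.

Condition on the choice of groups and on the outcome of Step 2 for one group $G$. This fixes the $y$-parts of its blends. For one such blend, condition also on Step 3 at the pools of that blend. This fixes its atoms. The conditional expected load of an input is then at most $2\kappa+2$:

- the pools of the blend contribute at most $2\kappa$, since $U_{il}\le A_i$;
- the other pools of $G$ contribute at most $1$, since the point drawn is within capacity;
- the other groups contribute at most $1$, since their means add up to at most $z$.

Similarly, the conditional expected load of an output is at most $2$. An atom uses at most $\kappa^2$ inputs, so the conditional mean of $\phi(a)$ is at most $4+\kappa^2(2\kappa+2)\le4\kappa^3$. Applying Jensen's inequality to $1/\phi(a)$ and summing over atoms gives
$$\mathbb E\,p^\top z''\ \ge\ \frac1{4\kappa^3}\,\mathbb E\sum_a\max\{p^\top a,0\}\ \ge\ \frac{\theta}{8\kappa^3}\,p^\top z .$$
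Together with $\mathbb Ev'=v$, this proves (2) for $\rho=8\kappa^3/\theta$. □

This completes the proof of Theorem 2.1(a).

## 4 Lower bounds

Let $s=\lfloor\ell/\kappa\rfloor$. We use $\kappa$ classes $V_0,\dots,V_k$ of $s$ pools each, and leave any other pools unused. A *tuple* is an element of $V_0\times\dots\times V_k$.

### 4.1 Representing constraints by outputs

Fix $R\ge2$. A *labeling* $a$ gives each pool a label in $\{1,\dots,R\}$. Our network has one output for each tuple and each choice of labels for its pools, so it has $m=(sR)^\kappa$ outputs. A labeling *matches* an output if it agrees with that output's labels. It matches exactly one output per tuple. For $\mathcal A\subseteq J$, let $\operatorname{sat}_{\mathcal A}(a)$ be the number of outputs in $\mathcal A$ that $a$ matches.

**Proposition 4.1.** *There is an instance with these outputs and $k$ attributes, with $N=O(R^{\kappa+2})$ for fixed $k$ and $\ell$, and a point $(z(a),\mathbf 1)\in T$ for each labeling $a$, such that the following holds. For every $\mathcal A\subseteq J$ there is a price vector $p$ with*
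$$p^\top z(a)=\operatorname{sat}_{\mathcal A}(a)-4\big(s^\kappa-\operatorname{sat}_{\mathcal A}(a)\big)\quad\text{for all }a, \tag{4}$$
$$\max_{(z,v)\in T}p^\top z\ \le\ 10\big(s+\max_a\operatorname{sat}_{\mathcal A}(a)\big). \tag{5}$$

The first attribute will carry two labels. One is encoded in the position of a pool's quality, and the other in the order of magnitude of a second pool's quality. Each further attribute carries one label.

*Proof.* Put
$$H=20mR,\qquad M=8kH^{2R+1},\qquad \sigma_1(a)=H^{2a},\qquad\sigma_r(a)=Ma\quad(2\le r\le k).$$

*The network.* Every pool has its own inputs.

- A pool in $V_0$ has two inputs, with levels $(0,1,\dots,1)$ and $(H,1,\dots,1)$ and base cost $0$. Its *setting* $\tau_0$ is its level of attribute 1.
- A pool in $V_r$, $r\ge1$, has one input for each label $a$. This input has level $-\sigma_r(a)$ in attribute $r$, level $0$ in the others, and base cost $\sigma_r(a)^2$. The setting $\tau_r$ of the pool is the negative of its level of attribute $r$. By convexity, its average base cost $\gamma_r$ is at least $\tau_r^2$.

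Unused pools are given any attainable setting.

Number the outputs $j=1,\dots,m$. Consider output $j$, with labels $a_0,\dots,a_k$, and abbreviate $\sigma_r=\sigma_r(a_r)$. It is joined to the pools of its tuple, from which it receives flows $y_0,\dots,y_k$. Its limits are $(P,0,\dots,0)$, where
$$P=20ma_0-m-j,\qquad\text{and}\qquad D_j=\frac2{m\sigma_1}.$$
Different outputs have different integers $P$, and $0<P<H$. All other capacities equal $1$. They are redundant, since the total demand is less than $1$. Each number has $O(R\log R)$ bits, which gives the bound on $N$.

*The prices.* An arc leaving input $i$ has price $MC_{i1}$ minus the base cost of $i$. The arc carrying $y_0$ has price $d_j-MP$, where
$$d_j=5m\sigma_1+2\sum_{r\ge2}\sigma_r\ \le\ 2kRM.$$
For $r\ge1$, the arc carrying $y_r$ has price $-\sigma_r^2-MP$. We will modify these prices for outputs outside $\mathcal A$.

The quality constraints at $j$ are $y_0\le\tau_ry_r$ for $r\ge2$, and
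$$\zeta:=(\tau_1+P)y_1+P\sum_{r\ge2}y_r-(\tau_0-P)y_0\ \ge\ 0. \tag{6}$$
The total profit is $\sum_j\pi_j$, where
$$\pi_j=d_jy_0-\sum_{r\ge1}(\gamma_r+\sigma_r^2)y_r-M\zeta. \tag{7}$$
Using $\gamma_r\ge\tau_r^2$, and $y_r\ge y_0/\tau_r$ for $r\ge2$, we obtain
$$\pi_j\le5m\sigma_1y_0-(\tau_1^2+\sigma_1^2)y_1-y_0\sum_{r\ge2}\frac{(\tau_r-\sigma_r)^2}{\tau_r}-M\zeta. \tag{8}$$
In particular, $\pi_j\le5m\sigma_1y_0\le10$.

*The flows $z(a)$.* A pool in $V_0$ with label $a_0$ takes the setting $20ma_0$. Every other pool uses only the input of its label. Only matched outputs are served.

For a matched output $j$, take $y_r=y_0/\sigma_r$ for $r\ge2$, and choose $y_1$ so that $\zeta=0$. Then
$$(\sigma_1+P)y_1=\Big(m+j-P\sum_{r\ge2}\frac1{\sigma_r}\Big)y_0\ \in\ [0,2my_0].$$
Hence $\pi_j=5m\sigma_1y_0-2\sigma_1^2y_1\ge m\sigma_1y_0$. Choose the value $y_0=y_j^*$ that makes $\pi_j=1$. It depends only on $j$ and satisfies $y_j^*\le1/(m\sigma_1)$. The total flow into $j$ is at most $2y_j^*\le D_j$, so $z(a)$ is feasible.

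For $j\notin\mathcal A$, lower the price of the arc carrying $y_0$ by $5/y^*_j\ge5m\sigma_1$. By (8), such an output never earns a positive profit. In $z(a)$ it earns $-4$ if it is matched. This proves (4).

*The bound (5).* Given any feasible flow, assign label $a$ to a pool if its setting lies in the following window:
$$|\tau_0-20ma|<10m,\qquad H^{2a-1}<\tau_1<H^{2a+1},\qquad|\tau_r-Ma|<M/2\quad(r\ge2).$$
The windows of a pool are disjoint. A pool that lies in none of them is labeled arbitrarily.

Suppose $\pi_j>0$. Then $j\in\mathcal A$ and $y_0>0$, and by homogeneity we may compute with $y_0=1$. For $r\ge2$, (8) gives $(\tau_r-\sigma_r)^2<5m\sigma_1MR<M^2/4$. So these pools have the labels of $j$.

Next, (8) gives $\zeta<1/4$, and (7) gives $P\sum_{r\ge2}y_r\le Hd_j/M^2\le1/4$. Since $P\le\tau_1$, (8) also gives
$$(\tau_1+P)y_1<\frac{10m\sigma_1\tau_1}{\tau_1^2+\sigma_1^2}.$$
Substituting these bounds in (6) yields
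$$-\frac14<\tau_0-P<\frac14+\frac{10m}{\tau_1/\sigma_1+\sigma_1/\tau_1}. \tag{9}$$
The last fraction is at most $5m$, so the pool in $V_0$ also has the label of $j$.

If the pool in $V_1$ does not have the label of $j$, the fraction is at most $10m/H\le1/4$. Then (9) gives $|\tau_0-P|<1/2$. The limits $P$ are distinct integers, so this happens for at most one output per pool of $V_0$.

Thus all but at most $s$ profitable outputs are matched. Each profitable output earns at most $10$, which proves (5). □

### 4.2 A system of parity constraints

We next construct constraints of which few can hold simultaneously, although sums of squares of low degree cannot detect this. Polynomials are regarded as functions on the Boolean cube.

**Proposition 4.2.** *For every integer $h\ge8$ there are an integer $b$ and, for each tuple $e$, a constraint on vectors $\xi_l\in\{0,1\}^b$, $l\in e$, with the following properties.*

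*(a) Every assignment $\xi$ satisfies fewer than $128\kappa sh^k$ constraints.*

*(b) Let $\Delta=\kappa hb/8$. There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\Delta$ that is nonnegative on squares of polynomials of degree at most $\Delta/2$, and has value $1$ on the constant $1$ and on the indicator of each constraint.*

*Proof.* Put $\delta=4h^k$, choose an integer $\nu$ with $2^{\nu/2}\ge4\kappa s^\kappa$, and let $b=16\nu\delta$. The constraint for $e$ is
$$\sum_{l\in e}\Gamma_{el}\,\xi_l=\beta_e\quad\text{over }\mathbb F_2,$$
where $\Gamma_{el}\in\mathbb F_2^{\nu\times b}$ and $\beta_e\in\mathbb F_2^\nu$ are independent and uniform.

Let $n_0=32\kappa s\delta=128\kappa sh^k$, so that $\kappa sb=\nu n_0/2$. The probability that some assignment satisfies $n_0$ constraints is at most $2^{\kappa sb}(s^\kappa2^{-\nu})^{n_0}\le1/4$.

For multipliers $\mu=(\mu_e)$ with $\mu_e\in\mathbb F_2^\nu$, let $|\mu|$ count the tuples with $\mu_e\ne0$. Combining the equations with these multipliers gives an equation $\alpha(\mu)^\top\xi=\beta(\mu)$. The part of $\alpha(\mu)$ belonging to pool $l$ is $\sum_{e\ni l}\Gamma_{el}^\top\mu_e$. Call $l$ *light* if the number of nonzero multipliers in this sum is between $1$ and $\delta$.

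For a light pool the sum is uniform in $\mathbb F_2^b$. By Hoeffding's inequality, it has at most $b/4$ ones with probability at most $\exp(-b/8)\le2^{-2\nu\delta}$. There are at most $\kappa s(s^k2^\nu)^\delta\le2^{3\nu\delta/2}/4$ such sums. We can therefore fix a system in which (a) holds and every light pool contributes more than $b/4$ ones, for every $\mu$.

Let $0<|\mu|\le2h^\kappa$. By the arithmetic-geometric mean inequality, the tuples with $\mu_e\ne0$ involve at least $\kappa|\mu|^{1/\kappa}$ pools. At most $\kappa|\mu|/\delta\le\kappa|\mu|^{1/\kappa}/2$ of these are not light. Writing $|\alpha|$ for the number of ones in $\alpha$, we get
$$|\alpha(\mu)|>\frac{\kappa b}8\,|\mu|^{1/\kappa}. \tag{10}$$
Call $\mu$ *small* if $|\mu|<h^\kappa$. By (10), distinct small $\mu$ have distinct $\alpha(\mu)$. Also by (10), if $\mu$ and $\mu'$ are small and $|\alpha(\mu+\mu')|\le\Delta$, then $\mu+\mu'$ is small.

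For the characters $\chi_\alpha(\xi)=(-1)^{\alpha^\top\xi}$ with $|\alpha|\le\Delta$, define $\tilde{\mathbb E}\chi_\alpha=(-1)^{\beta(\mu)}$ if $\alpha=\alpha(\mu)$ for a small $\mu$, and $\tilde{\mathbb E}\chi_\alpha=0$ otherwise.

On vectors with at most $\Delta/2$ ones, write $\alpha\sim\alpha'$ if $\alpha+\alpha'=\alpha(\mu)$ for a small $\mu$. The closure property above makes this an equivalence relation. In a class with representative $\alpha_0$, write $\alpha=\alpha_0+\alpha(\mu_\alpha)$ with $\mu_\alpha$ small. Within the class,
$$\tilde{\mathbb E}\,\chi_\alpha\chi_{\alpha'}=(-1)^{\beta(\mu_\alpha)}(-1)^{\beta(\mu_{\alpha'})},$$
and between different classes the value is $0$. So the matrix $(\tilde{\mathbb E}\chi_\alpha\chi_{\alpha'})$ is positive semidefinite, and $\tilde{\mathbb E}$ is nonnegative on the required squares.

Finally, the indicator of constraint $e$ is the average of $(-1)^{\beta(\mu)}\chi_{\alpha(\mu)}$ over the multipliers supported on $e$. These multipliers are small and satisfy $|\alpha(\mu)|\le\kappa b\le\Delta$. Hence the indicator has value $1$. □

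### 4.3 Relaxations of bounded size

The *psd rank* of a nonnegative matrix is the least $\sigma$ such that its entries can be written as $\operatorname{tr}(Y_iZ_j)$ with $\sigma\times\sigma$ positive semidefinite matrices $Y_i,Z_j$. We use two known results.

**Factorization** (see [14]). Suppose a set has a semidefinite description of size $\sigma$. Evaluate affine functions that are nonnegative on the set at points of the set. The resulting matrix has psd rank at most $\sigma+1$. Indeed, after passing to a face of the cone, the description is strictly feasible. Duality then expresses each function as $\operatorname{tr}(YZ)+c$ in the lifted variable $Z$, with $Y\succeq0$ and $c\ge0$.

**Lifting** [18, Theorem 1.8]. Suppose $F:\{0,1\}^r\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $\Delta/2$. For $\omega\in\{0,1\}^n$ and an $r$-element set $W\subseteq\{1,\dots,n\}$, let $\omega_W$ list the entries indexed by $W$ in order. Then, for $n\ge2r$, the matrix $(F(\omega_W))_{W,\omega}$ has psd rank at least $c_F(n/\log n)^{(\Delta-1)/4}$, where $c_F>0$.

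*Proof of Theorem 2.1(b).* Apply Proposition 4.2 with $h=128g$, so that $\Delta=16\kappa gb$. Use the instance of Proposition 4.1 with $R=n^b$, and regard a label as a list of $b$ indices in $\{1,\dots,n\}$. Since $\kappa\ge2$, we have $N=O(n^{2\kappa b})$, and $N\to\infty$ as $n\to\infty$.

Each $\omega\in\{0,1\}^n$ turns a label into a vector in $\{0,1\}^b$, by reading $\omega$ at the listed indices. Let $\mathcal A_\omega$ consist of the outputs whose labels, read in this way, satisfy the constraint of their tuple. Let $p_\omega$ be the corresponding price vector. By (5) and Proposition 4.2(a),
$$\max_Tp_\omega^\top z\le10s(1+128\kappa h^k).$$

Let $Q$ be a semidefinite relaxation of size at most $N^g$. Suppose that its subset with $v$ binary has gap $\rho$, where
$$10\rho s(1+128\kappa h^k)\le s^\kappa/2. \tag{11}$$
Then $p_\omega^\top z\le s^\kappa/2$ is valid on $Q\cap\{v=\mathbf 1\}$. This slice has a semidefinite description of the same size as $Q$, and it contains all the points $(z(a),\mathbf 1)$.

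Let $\operatorname{sat}(\xi)$ count the parity constraints satisfied by $\xi$, and define
$$F(\xi)=s^\kappa/2-\operatorname{sat}(\xi)+4\big(s^\kappa-\operatorname{sat}(\xi)\big).$$
By (11) and Proposition 4.2(a), $F\ge0$. Since $\tilde{\mathbb E}F=-s^\kappa/2$, it is not a sum of squares of polynomials of degree at most $\Delta/2$.

A set $W$ of $\kappa sb$ indices, listed in order and cut into blocks of length $b$, defines a labeling $a_W$. By (4),
$$s^\kappa/2-p_\omega^\top z(a_W)=F(\omega_W).$$
Factorization and lifting now give
$$c_F\,(n/\log n)^{3\kappa gb}\ \le\ N^g+1=O(n^{2\kappa gb}).$$
The constants do not depend on $n$ or $Q$, so this is false for all large $n$. Hence (11) fails for such $n$. Since $s\ge\ell/(2\kappa)$,
$$\rho>\frac{s^k}{20\big(1+128\kappa(128g)^k\big)}\ \ge\ c_3\Big(\frac\ell g\Big)^k .$$
The gap of $Q$ itself is at least $\rho$. □

#### 4.3.1 The separation problem

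Theorem 2.1(b) does not cover every exponential family of inequalities with a polynomial separation algorithm, nor cuts that depend on the objective. For one attribute, Proposition 4.1 gives nearly the same limit for all polynomial-time methods, under a complexity assumption.

**Proposition 4.3.** *Assume the exponential time hypothesis, and let $\epsilon>0$. No polynomial-time algorithm approximates the optimal value within a factor $\ell^{1-\epsilon}$ on all instances with arc prices, $k=1$ and $f=0$.*

*Proof.* Consider systems with $s$ variables over an alphabet of size $R$, with one constraint on each pair of variables. Dinur and Manurangsi [12, Theorem 1] show that, under the hypothesis, no polynomial-time algorithm distinguishes satisfiable systems from those in which at most a fraction $s^{-1+\epsilon/2}$ of the constraints can be satisfied. We may assume $s$ is large, since otherwise enumeration takes polynomial time.

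Let $V_0$ and $V_1$ be copies of the set of variables. For two distinct variables, put in $\mathcal A$ the outputs whose labels satisfy their constraint. For two copies of one variable, put in $\mathcal A$ the outputs with equal labels. The instance and prices of Proposition 4.1 can be computed in polynomial time.

A satisfiable system gives profit $s^2$ by (4). In the other case, take any labeling $a$ and give each variable one of its two labels at random. This satisfies at least $(\operatorname{sat}_{\mathcal A}(a)-s)/8$ constraints in expectation. Hence $\operatorname{sat}_{\mathcal A}(a)\le s+4s^{1+\epsilon/2}$, and by (5) the optimum is at most $60s^{1+\epsilon/2}$. Since $\ell=2s$, the ratio between the two cases exceeds $\ell^{1-\epsilon}$. □
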